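\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\cA}{{\cal A}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cI}{{\cal I}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cU}{{\cal U}}
\newcommand{\cV}{{\cal V}}
\newcommand{\one}{{\bf 1}}
\newcommand{\cov}{{\rm cov}}
\newcommand{\wtd}{\widetilde}
\newcommand{\wht}{\widehat}
\begin{document}

\begin{center}
{\bf SECOND-ORDER OPTIMAL STRATEGIES FOR SEQUENTIAL CONTROL PROBLEMS WITH PRECEDENCE RELATIONS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Jobs with Markovian rewards are arranged in groups, and a group that has been left cannot be revisited. Chan, Fuh and Hu showed that the optimal regret over $N$ steps is $z^*(\theta)\log N+o(\log N)$, where $\theta$ is the unknown parameter. We find the next term under regularity conditions. If the parameter space is finite, or the optimal allocation to the first group has nonsingular Fisher information, the optimal regret is
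\[
z^*(\theta)\log N+\kappa(\theta)\sqrt{\log N}+o(\sqrt{\log N}),
\]
where $\kappa$ is the value of a multistage linear program driven by a Gaussian martingale. One strategy attains this expansion at all such parameters. The lower bound holds at every isolated one and almost every interior one. When the information is singular, the remainder is $O((\log N)^{2/3})$, and a linear-algebraic condition decides whether this order can be improved. A normal model exhibits both orders, with $\kappa$ in closed form.
\end{abstract}

\noindent{\it AMS subject classifications.} Primary 62L05; secondary 62L10, 90C15.

\section{Introduction}

A machine is available for $N$ steps and processes one job at each step. The jobs form $I$ groups, to be visited in a prescribed order. Each job evolves as a Markov chain while it is processed, and all the chains depend on one unknown parameter $\theta$. Chan, Fuh and Hu (2007), referred to below as CFH, gave a lower bound $z^*(\theta)\log N$ for the regret, in terms of a linear program, and a strategy attaining it up to $o(\log N)$.

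That program treats all sample sizes as if they were chosen together, with $\theta$ known. In fact the sample sizes of a group become final before any later group is observed, so a later fluctuation of the likelihood ratios must be corrected with the jobs that remain. This costs nothing to first order. We determine what it costs to second order. Write $L=\log N$. The results are as follows.
\begin{itemize}
\item We identify the optimal coefficient $\kappa(\theta)$ of $\sqrt L$ (Theorems 1 and 3) and say when it is positive (Proposition 1). For a continuous parameter, $\kappa$ includes the cost of estimating $\theta$.
\item If the optimal allocation to the early groups does not identify $\theta$, a remainder of order $L^{2/3}$ can be unavoidable. This order is always attainable, and we give a criterion for improving it (Theorems 2 and 3).
\item Both effects occur on open sets of parameters at which the linear program is nondegenerate (Section 5).
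\end{itemize}

The first-order theory goes back to Lai and Robbins (1985), Agrawal, Teneketzis and Anantharam (1989) and Graves and Lai (1997). Irreversible allocation was studied by Hu and Wei (1989) and Fuh and Hu (2000). Chan, Fuh and Hu (2006) added switching costs and empty bad sets. We know of no earlier second-order result under precedence constraints. For unconstrained independent arms the second term has order $\log\log N$; see Honda and Takemura (2015) and Garivier, M\'enard and Stoltz (2019). Wagenmaker and Foster (2023) bound the cost of learning the optimal allocation when there is no order constraint. Second-order sequential design with freely repeatable experiments is treated by Keener (1984), Lalley and Lorden (1986) and the recent preprint arXiv:2612.34882. In multihypothesis testing, square-root terms arise from ties between information numbers; see Dragalin, Tartakovsky and Veeravalli (2000) and Liu and Song (2026). No such coincidence is needed here.

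We borrow several tools. The three-stage form of the strategy and its mixture test come from CFH. The local prior in the lower bound follows Le Cam and H\'ajek (1972), and the limit problem is a program with recourse in the sense of Dantzig (1955).

Section 2 gives the model and the assumptions. Lower bounds are stated in Section 3, and the strategy is constructed in Section 4. Section 5 contains examples. The strategy is analyzed in Section 6, and the other proofs are in the Appendix.

\section{Preliminaries}
\subsection{The scheduling problem}

A finite set of jobs is partitioned into groups $\cA_1,\dots,\cA_I$, and $i(a)$ denotes the group of job $a$. The jobs carry independent Markov chains $X_{a0},X_{a1},\dots$, with transition, initial and stationary densities $p_a(x,y;\theta)$, $\nu_a(x;\theta)$ and $\pi_a(x;\theta)$. Processing $a$ for the $t$th time reveals $X_{at}$, together with $X_{a0}$ if $t=1$, and pays a reward with stationary mean $\mu_a(\theta)$. A strategy $\phi$ selects jobs $\phi_1,\dots,\phi_N$ with $i(\phi_t)\le i(\phi_{t+1})$. It may use $N$, past observations and an independent random seed.

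\subsection{The objective function}

Let $\Delta_a(\theta)=\max_b\mu_b(\theta)-\mu_a(\theta)$, and let $T_a$ be the number of steps spent on job $a$. The regret is $R_N(\theta)=\sum_a\Delta_a(\theta)E_\theta T_a$.

CFH compare the uniformly good strategies, for which $R_N(\theta)=o(N^\alpha)$ for all $\theta$ and $\alpha>0$. This fixes the logarithms of the error probabilities only up to $o(L)$, which is too coarse for a second term. In the spirit of Garivier, M\'enard and Stoltz (2019), we call a strategy {\it strongly good} if, for every $q>0$,
\begin{equation}\label{good}
b_N(q):=2+\sup_{\theta}\sum_{a:\,\Delta_a(\theta)\ge L^{-q}}E_\theta T_a=\exp\{o(\sqrt L)\}.
\end{equation}
Strongly good strategies are uniformly good. Any bound $E_\theta T_a\le(CL/\Delta_a(\theta))^C$ implies (\ref{good}). For a finite parameter space, every strategy with logarithmic regret is strongly good.

\subsection{The assumptions}

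Let $\Theta_k$ be the set of parameters whose first optimal job is in group $k$, and let $\Theta_{\ge k}=\bigcup_{i\ge k}\Theta_i$. For $\theta\in\Theta_k$, let $J(\theta)$ be the set of optimal jobs in $\cA_k$. Write $\pi_{a\theta}f$ for the stationary mean of $f(X_{a0},X_{a1})$. Fix a parameter $\theta^\circ$ and put
\[
l_a(\theta)=\log\frac{p_a(x,y;\theta)}{p_a(x,y;\theta^\circ)},\qquad
I_a(\theta,\lambda)=\pi_{a\theta}[l_a(\theta)-l_a(\lambda)].
\]
For a set ${\cal J}$ of jobs, $I_{\cal J}=\sum_{a\in{\cal J}}I_a$. The letters $c,C$ denote positive constants that may change from line to line. We assume the following throughout.

\begin{itemize}
\item[A1.] The parameter space $\Theta\subset{\bf R}^d$ is compact, and each $\mu_a$ is continuous.

\item[A2.] $I_{\cA_1}(\theta,\lambda)\ge c|\theta-\lambda|^2$. For each $k$ there is a pseudometric $\rho_k$ on $\Theta$ such that $I_{\cA_k}\ge c\rho_k^2$, and $\Delta_a(\theta)\le\rho_k(\theta,\lambda)$ whenever $\lambda\in\Theta_k$, $a\in J(\lambda)$ and $\theta\in\Theta_{\ge k}$.

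\item[A3.] There are functions $V_a\ge1$, whose initial and stationary means are bounded in $\theta$, such that
$|E_\theta[g(X_{an})\mid X_{a0}=x]-\pi_{a\theta}g|\le Ce^{-cn}V_a(x)$ for all $\theta,x,n$ and $|g|\le V_a$.
\end{itemize}
Call $f(x,y)$ {\it moderate} for job $a$ if for every $p\ge1$ there is $K_p$ with $E_\theta[|f(X_{a0},X_{a1})|^p\mid X_{a0}=x]\le K_pV_a(x)$ for all $\theta,x$. Products of moderate functions are moderate.
\begin{itemize}
\item[A4.] The densities $\pi_a$ are positive. The sets $\{p_a>0\}$ and $\{\nu_a>0\}$ do not depend on $\theta$. Each $\nu_a$ is continuous in $\theta$, and the ratios $\nu_a(x;\theta)/\nu_a(x;\lambda)$ are bounded. Each $l_a$ extends to a $C^3$ function of $\theta$ on a bounded open set $O\supset\Theta$, where it and its derivatives up to order three are bounded by a moderate $H_a\ge1$.
\end{itemize}

The second part of A2 holds if the $\mu_a$ are Lipschitz and every group satisfies the first part. For finite $\Theta$, A2 follows from the assumption A2 of CFH, with $\rho_k=C\one_{\{I_{\cA_k}>0\}}$. Assumption A3 is the geometric ergodicity that CFH obtain from minorization and drift. Assumption A4 strengthens their second moment condition. Its smoothness requirement is void for finite $\Theta$, since the extension can be locally constant.

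In a sum $\sum_{t\le n}f$ belonging to job $a$, the argument of $f$ is $(X_{a,t-1},X_{at})$. Let $\cov_a(f,f')$ be the limit of $n^{-1}{\rm Cov}(\sum_{t\le n}f,\sum_{t\le n}f')$ under stationarity, and let $\cI_a=\cov_a(\nabla l_a,\nabla l_a)$ be the Fisher information. When $\theta$ is the true parameter, put
\[
W_a(n;\lambda)=\sum_{t\le n}[l_a(\lambda)-\pi_{a\theta}l_a(\lambda)],
\]
\begin{equation}\label{S}
S_a(n;\lambda)=\sum_{t\le n}[l_a(\theta)-l_a(\lambda)]=nI_a(\theta,\lambda)+W_a(n;\theta)-W_a(n;\lambda).
\end{equation}
Let $\|\cdot\|$ be the $C^2$ norm in $\lambda$ on a fixed neighborhood of $\Theta$ with closure in $O$.

\begin{lemma}
Let $f,f'$ be moderate. The constants below depend on these functions only through the $K_p$.

{\rm(a)} For $p\ge2$, uniformly in $\theta$ and $j$,
\[
E_\theta\max_{n\le m}\|W_a(j+n)-W_a(j)\|^p\le C_pm^{p/2}.
\]

{\rm(b)} $\pi_{a\theta}f$ is Lipschitz in $\theta$, and $\cov_a(f,f')$ is continuous in $\theta$. At an interior point $\theta$, the score $\nabla l_a(\theta)$ is a martingale difference, $\pi_{a\theta}\nabla^2l_a(\theta)=-\cI_a$, and
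\[
\pi_{a,\theta+\delta}f-\pi_{a\theta}f=\cov_a(f,\nabla l_a(\theta))\,\delta+O(|\delta|^2).
\]

{\rm(c)} If $\theta_n\to\theta$, then under $\theta_n$ the sum $n^{-1/2}\sum_{t\le n}(f-\pi_{a\theta_n}f)$ has bounded moments of every order and converges in law to $N(0,\cov_a(f,f))$.
\end{lemma}

In particular, $I_a$ is jointly Lipschitz. By A4, $I_a(\theta,\lambda)=0$ means that the two transition densities agree almost everywhere.

\subsection{Bad sets and regular cells}

Let $\theta\in\Theta_\ell$, $J=J(\theta)$ and $\cS=\{a:i(a)\le\ell\}\setminus J$. From now on the vectors $\Delta,T,z$ are indexed by $\cS$. The bad set is
\[
B(\theta)=\{\lambda\in\Theta_\ell:\ J(\lambda)\cap J=\emptyset,\ I_J(\theta,\lambda)=0\}.
\]
The constant $z^*(\theta)$ of CFH is the minimum of $\Delta\cdot z$ over $z\ge0$ subject to
\begin{equation}\label{LP}
\sum_{a\in\cS,\ i(a)\le k}z_aI_a(\theta,\lambda)\ge1
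\end{equation}
for $\lambda\in\Theta_k$ if $k<\ell$, and for $\lambda\in B(\theta)$ if $k=\ell$. We study the remainder
\[
\wtd R_N(\theta)=R_N(\theta)-z^*(\theta)L.
\]

For $k<\ell$, let $\Lambda_k^+=\Lambda_k(\theta)$ be the closure of $\Theta_k$. Let $\Lambda_\ell^+$ be the closure of $\{\lambda\in\Theta_{\ge\ell}:\max_{a\in J}\Delta_a(\lambda)>0\}$, and let $\Lambda_\ell(\theta)=\{\lambda\in\Lambda_\ell^+:I_J(\theta,\lambda)=0\}$.

A {\it regular cell}, or simply a cell, is a set $\cC\subset\Theta$ that is either an isolated point of $\Theta$ or open in ${\bf R}^d$, with a choice of minimizer $z(\theta)$ for $\theta\in\cC$, such that the following hold. The constants are uniform on compact subsets of $\cC$.
\begin{itemize}
\item[R1.] The set of all optimal jobs is the same set $J\subset\cA_\ell$ throughout $\cC$.

\item[R2.] The minimizer $z(\theta)$ is $C^2$ and has constant support. The pairs $(k,\lambda)$, $\lambda\in\Lambda_k(\theta)$, at which it gives equality in (\ref{LP}) are $(d_r,\lambda_r(\theta))$, $r=1,\dots,m$, with each $\lambda_r$ of class $C^2$.

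\item[R3.] There is $q>0$ such that, for $0<t<1$, each $\lambda\in\Lambda_k(\theta)$ is within distance $t$ of some $\lambda'\in\Theta$ with the following property. If $k<\ell$, then $\Delta_a(\lambda')\ge ct^q$ whenever $i(a)>k$. If $k=\ell$, then $\lambda'\in B(\theta)$ and $\Delta_a(\lambda')\ge ct^q$ for $a\in J$.

\item[R4.] The set $\Lambda_\ell(\theta)$ is empty throughout $\cC$ or is Hausdorff continuous in $\theta$. For $\lambda\in\Lambda_\ell^+$, ${\rm dist}(\lambda,\Lambda_\ell(\theta))^2\le CI_J(\theta,\lambda)$, where ${\rm dist}(\lambda,\emptyset)=1$.
\end{itemize}

By R3, $\Lambda_\ell(\theta)$ is the closure of $B(\theta)$, so (\ref{LP}) holds on every $\Lambda_k(\theta)$. If $\Theta$ is finite, the assumptions of CFH hold and no parameter has optimal jobs in two groups, then every point is a cell. Indeed, R2 and R4 are automatic, and R3 holds with $\lambda'=\lambda$.

\section{A lower bound for the regret}

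Fix $\theta$ in a cell. For $a\in\cS$, define $f_a=f_a(\theta)$ and $A_a=A_a(\theta)$ in ${\bf R}^m$ by
\[
f_{ra}=\one_{\{i(a)\le d_r\}}[l_a(\theta)-l_a(\lambda_r(\theta))],\qquad A_a=\pi_{a\theta}f_a.
\]
The matrix $A$ with columns $A_a$ is nonnegative, and $Az=\one$, the vector of ones. Let $\dot z$ be the Jacobian of $z$, and put $D=-A\dot z$. For $a\in J$ we use the conventions $f_a=A_a=0$ and $z_a=1$.

Let $(G_k,\xi_k)$, $0\le k\le\ell$, be a centered Gaussian process in ${\bf R}^m\times{\bf R}^d$ that starts at zero and has independent increments. The $k$th increment has covariance
\[
\sum_{a\in\cA_k}z_a\,\cov_a\big((f_a,\nabla l_a),(f_a,\nabla l_a)\big).
\]
Put $F_k={\rm Var}(\xi_k)=\sum_{i(a)\le k}z_a\cI_a$ and $\Gamma_k={\rm Cov}(G_k,\xi_k)$.

A cell is {\it informative} if it is an isolated point or $F_1$ is nonsingular throughout it. At an isolated point set $e_k=0$, $\dot z=0$ and $D=0$. In an open informative cell set $e_k=F_k^{-1}\xi_k$. Define $M_0=0$ and
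\begin{equation}\label{M}
M_k=G_k+(D-\Gamma_k)e_k-De_1\quad(1\le k<\ell),\qquad M_\ell=G_\ell-De_1.
\end{equation}
Here $e_k$ represents the scaled estimation error after group $k$. The vector $M_\ell$ represents the final surplus of the active log likelihood ratios, in units of $\sqrt L$, if the allocation estimated in group 1 is followed. Its forecast in group $k$ is $M_k$.

A {\it rule} is a vector $u=(u_a)_{a\in\cS}$ in which $u_a$ is an integrable function of $M_1,\dots,M_{i(a)}$, and $u_a\ge0$ if $z_a=0$. Our constant is
\begin{equation}\label{kappa}
\kappa(\theta)=\inf\{E(\Delta\cdot u):\ u\mbox{ is a rule and }Au+M_\ell\ge0\mbox{ a.s.}\}.
\end{equation}

\begin{theorem}
Let $\cC$ be an informative cell on which the minimizer $z(\theta)$ is unique, and let $\phi$ be strongly good. Let $\theta_0\in\cC$. Suppose that $\Xi\subset\cC$ has Lebesgue density one at $\theta_0$, or that $\Xi=\cC=\{\theta_0\}$. Then
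\begin{equation}\label{lb}
\liminf_{N\to\infty}\ \sup_{\theta\in\Xi}\wtd R_N(\theta)/\sqrt L\ge\kappa(\theta_0).
\end{equation}
If $\cC$ is open, then $\limsup_N\wtd R_N(\theta)/\sqrt L\ge\kappa(\theta)$ for almost every $\theta\in\cC$.
\end{theorem}

A {\it dual solution} is a vector $y\ge0$ in ${\bf R}^m$ with $y\cdot\one=z^*$ and $y\cdot A_a\le\Delta_a$ for $a\in\cS$, equality holding when $z_a>0$. A cell is {\it strict} if the minimizer is unique and there is a continuous dual solution with all $y_r>0$ and with $y\cdot A_a<\Delta_a$ whenever $z_a=0$. Put
\[
\cV_k={\rm span}\{A_a:\ a\in\cS,\ z_a>0,\ i(a)\ge k\}.
\]
These are the directions in which the likelihood ratios can still be adjusted without waste once group $k$ is reached.

\begin{proposition}
In a strict informative cell, $\kappa(\theta)=0$ if and only if $M_k-M_{k-1}\in\cV_k$ a.s.\ for all $1\le k\le\ell$.
\end{proposition}

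If $\cV_1={\bf R}^m$, a vector $u$ allowed to depend on $M_\ell$ could cancel it at zero expected cost. In that case a positive $\kappa$ is due entirely to the order of the decisions.

When $F_1$ is singular, the relevant condition is
\begin{equation}\label{corr}
Dh\in\cV_{k+1}\quad\mbox{whenever }1\le k<\ell\mbox{ and }F_kh=0.
\end{equation}
It says that later groups can correct every estimation error that the optimal allocation to the earlier groups cannot detect.

\begin{theorem}
Let $\cC$ be an open strict cell and let $\phi$ be strongly good. Then $\limsup_N\wtd R_N(\theta)/L^{2/3}>0$ for almost every $\theta\in\cC$ at which {\rm(\ref{corr})} fails.
\end{theorem}

The proofs use two lemmas, which are proved in the Appendix along with the results above. Put
\[
\alpha=\min_r\sum_{a\in\cA_{d_r}}A_{ra},\qquad K=\frac2\alpha\sum_{a\in\cS}\Delta_a,
\]
with $\alpha=1$ if $m=0$, and define the penalized cost
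\[
\Psi(u;\theta)=E\big[\Delta\cdot u+K|(Au+M_\ell)^-|_1\big].
\]
Let $\bar Q_\ell(x)=K|x^-|_1$ and, for $k=\ell,\dots,1$,
\begin{equation}\label{DP}
Q_k(x)=\inf_v\{\Delta\cdot v+\bar Q_k(x+Av)\},\qquad \bar Q_{k-1}(x)=EQ_k(x+M_k-M_{k-1}).
\end{equation}
The infimum is over $v$ supported on $\cS\cap\cA_k$ with $v_a\ge0$ if $z_a=0$.

\begin{lemma}
{\rm(a)} In any cell, $I_{\cA_k}(\theta,\cdot)$ is bounded away from zero on $\Lambda_k^+$, locally uniformly in $\theta$. Hence $\alpha>0$. A dual solution exists.

{\rm(b)} In an open cell, row $r$ of $D-\Gamma_\ell$ vanishes if $d_r<\ell$. Moreover, $(D-\Gamma_\ell)h=0$ if $\sum_{a\in J}\cI_ah=0$.

{\rm(c)} In an informative cell, $(M_k)$ has independent increments. The functions in {\rm(\ref{DP})} are finite and $K$-Lipschitz for $|\cdot|_1$. Also $Q_1(x+Dh)=Q_1(x)+\Delta\cdot\dot zh$, and
\[
0\le\kappa(\theta)=\inf_{u\ {\rm a\ rule}}\Psi(u;\theta)=EQ_1(M_1)<\infty.
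\]
\end{lemma}

\begin{lemma}
Let $\phi$ be strongly good.

{\rm(a)} Given a compact subset of a cell, there is $\beta_N=o(\sqrt L)$ such that, for every $p$,
\[
P_\theta\Big\{|T|_1\le L^2,\ \sum_{a\in\cS,\ i(a)\le k}S_a(T_a;\lambda)<L-\beta_N\Big\}=O(L^{-p}),
\]
uniformly over $\theta$ in that subset, $k\le\ell$ and $\lambda\in\Lambda_k(\theta)$.

{\rm(b)} Suppose that $\theta_N\to\theta_0$ in a cell, the minimizer at $\theta_0$ is unique, and $\wtd R_N(\theta_N)\le o(L)$. Then $T/L\to z(\theta_0)$ in $P_{\theta_N}$-probability. The same holds along subsequences.
\end{lemma}

\section{Construction of second-order efficient strategies}
\subsection{Outline of the construction}

Fix a finite or countable family of disjoint cells. In each group we first take a pilot sample slightly smaller than the first-order allocation. From it we estimate $M_k$, and we complete the sample by a nearly optimal rule for (\ref{kappa}). A sequential test then makes up any deficit. The test alone decides when a group is left, so it also protects against bad estimates.

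The rule must vary continuously with $\theta$. In an informative cell, fix a list $u^1,u^2,\dots$ of bounded Lipschitz rules that is $L^1$-dense among the rules for every $\theta$. To obtain one, use countable sets of compactly supported Lipschitz functions that are uniformly dense in $C_0$, and take positive parts where $z_a=0$. By Lemmas 1 and 2, the functions $\kappa_j(\theta)=\min_{i\le j}\Psi(u^i;\theta)$ are continuous and decrease to $\kappa(\theta)$. In particular, $\kappa$ is Borel.

Let $u^{(j)}(\cdot;\theta)$ be the average of $u^1,\dots,u^j$ with weights proportional to $[\kappa_j(\theta)+1/j-\Psi(u^i;\theta)]^+$. The weights are continuous in $\theta$, and by convexity
\begin{equation}\label{near}
\Psi(u^{(j)}(\cdot;\theta);\theta)\le\kappa_j(\theta)+1/j.
\end{equation}

For the test, take a probability measure $\Pi$ on $\Theta$ that gives mass at least $ct^{d+1}$ to each ball of radius $t\le1$ centered in $\Theta$. A mixture, with weights $2^{-i}$, of uniform distributions on minimal $2^{-i}$-nets has this property. Let ${\cal L}(\lambda)$ be the sum of $l_a(\lambda)$ over all transitions observed so far, and put
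\[
U(\lambda)=\int e^{{\cal L}(\vartheta)-{\cal L}(\lambda)}\,\Pi(d\vartheta).
\]
Maximum likelihood estimates (MLEs) are likewise conditional on the initial states. Let $n_0=\lceil L^{0.4}\rceil$, $n_1=\lceil L^6\rceil$ and $\eta_N=L^{-\log L}$. To {\it raise} a job to $n$ means to process it until it has at least $n$ observations.

\subsection{Optimal strategy for informative cells}

The following strategy $\phi^j$ stops when $N$ steps have been used.

\medskip\noindent 1. {\it Estimation.} Raise each job of $\cA_1$ to $n_0$, and let $\wht\theta_0$ be the MLE. In step 2, the objects $\ell,J,\cS,z,f_a,A$ are those of the cell containing $\wht\theta_0$. Set $k=1$.

\medskip\noindent 2. {\it Experimentation.} This step never takes a job beyond $n_1$ observations. It is abandoned for good if $\wht\theta_0$ is in no cell, if a later estimate leaves that cell, or if $k>\ell$.

(a) Raise each $a\in\cA_k$ to $(1-L^{-0.1})z_a(\wht\theta_0)L$, and call its count $m_a$. Let $\wht\theta_k$ be the MLE from the pilot sample, that is, from the first $m_a$ observations of each job with $i(a)\le k$.

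(b) If $k<\ell$, put $\vartheta_k=\wht\theta_k$. If $k=\ell$, raise each job of $J$ to $n_1$, and let $\vartheta_\ell$ be the MLE from the pilot sample enlarged by these observations. Compute
\[
\wht M_k=L^{-1/2}\sum_{i(a)\le k}\ \sum_{t\le m_a}[f_a(\vartheta_k)-A_a(\vartheta_k)]+\sqrt L\,[A(\vartheta_k)z(\wht\theta_1)-\one].
\]

(c) Raise each $a\in\cS\cap\cA_k$ to $z_a(\wht\theta_1)L+\sqrt L\,u_a^{(j)}(\wht M_1,\dots,\wht M_k;\wht\theta_0)$.

\medskip\noindent 3. {\it Testing.} Let $\cU=\{\lambda\in\Theta_{\ge k}:U(\lambda)<N\}$.

(a) If $k<I$ and $\cU\cap\Theta_k=\emptyset$, increase $k$ by one and go to step 2.

(b) Otherwise, if some $a\in\cA_k$ has $\Delta_a\le\eta_N$ on $\cU$, commit all remaining steps to it.

(c) Otherwise, process each job of $\cA_k$ once and repeat step 3. We call this a round.

\subsection{Extension to other cells}

Call an open cell {\it correctable} if it is not informative, (\ref{corr}) holds throughout it, and ${\rm rank}\,F_k$ and $\dim\cV_k$ are constant on it for each $k\le\ell$. When $\wht\theta_0$ lies in a cell that is not informative, we replace 2(a)--(c) by one of the following steps. In both, the jobs of $J$ are raised to $n_1$ at the end of the step for $k=\ell$.

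\medskip\noindent 2$'$. {\it The cell is not correctable.} If $k=1$, raise each job of $\cA_1$ to $L^{2/3}$, and let $\vartheta_0$ be the MLE. For every $k$, raise each $a\in\cS\cap\cA_k$ to $z_a(\vartheta_0)L$.

\medskip\noindent 2$''$. {\it The cell is correctable.} If $k=1$, raise each job of $\cA_1$ to $L^{2/3}/j$, and let $\vartheta_0$ be the MLE. For every $k$, take the pilot sample of 2(a). Among the parameters whose pilot log likelihood is within $L^{0.02}$ of the maximum, let $\vartheta_k$ be one nearest to $\vartheta_0$. Put $w^1=Lz(\vartheta_1)$. For $k\ge2$ put $w^k=w^{k-1}+v$, where $v$ is the least squares solution of smallest norm of
\begin{equation}\label{LS}
A(\vartheta_k)v=-LD(\vartheta_k)(\vartheta_k-\vartheta_{k-1})
\end{equation}
among vectors supported on $\{a\in\cS:z_a>0,\ i(a)\ge k\}$. Raise each $a\in\cS\cap\cA_k$ to $w_a^k$.

\begin{theorem}
Assume {\rm A1--A4}. There is a sequence $j_N\to\infty$ such that $\phi^*=\phi^{j_N}$ is strongly good and has the following properties.

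{\rm(a)} $\sum_{i(a)>\ell}E_\theta T_a\le1$ for all $\ell$ and all $\theta\in\Theta_\ell$.

{\rm(b)} At every point of every informative cell of the family,
\[
R_N(\theta)\le z^*(\theta)\log N+\kappa(\theta)\sqrt{\log N}+o(\sqrt{\log N}).
\]

{\rm(c)} $\wtd R_N(\theta)\le O(L^{2/3})$ at every point of every cell of the family, and $\wtd R_N(\theta)\le o(L^{2/3})$ if the cell is correctable.
\end{theorem}

\noindent{\bf Remark 1.} For a finite $\Theta$ as at the end of Section 2, part (b) holds at every parameter. By Theorem 1, it holds with equality wherever the minimizer is unique, and no strategy with logarithmic regret does better there.

\smallskip\noindent{\bf Remark 2.} Some questions remain open. We do not identify the best constant at order $L^{2/3}$, the exact order in correctable cells, or the best coefficient of $\sqrt L$ when the minimizer is not unique. Outside the cells we claim only (a) and (\ref{good}).

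\section{Examples}

\noindent{\bf Example 1: A project with a pilot phase.} Let $\Theta=[-2,1]^2\cup\{(-100,-1)\}$ and $0\le s\le1/2$. There are three groups, with jobs $\{11,12\}$, $\{21,22\}$ and $\{31\}$. At each step a job reports independent normal variables with means $\theta_1,\theta_2$ and the precisions below. Precision zero means that the coordinate is not reported.
\[
\begin{array}{l|ccccc}
\mbox{job}&11&12&21&22&31\\ \hline
\mbox{precisions}&(1,s)&(0,1)&(1,1)&(1,1)&(0,0)\\
\mbox{mean reward}&-\frac34-\frac{\theta_1}{100}&-\frac34&\theta_1&\theta_2&0
\end{array}
\]
The isolated point forms $\Theta_1$; it is included only so that no group is redundant. The set $\Theta_2$ is the part of the square where $\max_r\theta_r\ge0$. Assumptions A1--A4 hold, with $V_a=1$, $\rho_1=\rho_2=C|\theta-\lambda|$ and $\rho_3=0$.

Let $\cC$ be a small open ball around $(-1,-1.2)$, so that $\ell=3$. Put $b_r=2/\theta_r^2$. The constraints from $\Theta_2$ reduce to those at $\lambda_1=(0,\theta_2)$ and $\lambda_2=(\theta_1,0)$. After multiplication by $b_r$ they read
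\[
z_{11}+z_{21}+z_{22}\ge b_1,\qquad sz_{11}+z_{12}+z_{21}+z_{22}\ge b_2.
\]
The unique minimizer has $z_{12}=z_{22}=0$ and leaves the constraint from $\Theta_1$ inactive. Its other coordinates, and the multipliers of the rescaled constraints, are
\[
z_{11}=\frac{b_1-b_2}{1-s},\quad z_{21}=\frac{b_2-sb_1}{1-s},\quad
\wtd y_1=\frac{\Delta_{11}-s\Delta_{21}}{1-s},\quad \wtd y_2=\frac{\Delta_{21}-\Delta_{11}}{1-s}.
\]
All four are positive, $\wtd y_2<\Delta_{12}$, and $\wtd y_1+\wtd y_2=|\theta_1|<\Delta_{22}$. The set $\Lambda_3^+$ is empty. Condition R3 follows by increasing the larger coordinate of $\lambda\in\Theta_2$ to $t$ if necessary. Thus $\cC$ is a strict cell, and $\cV_1={\bf R}^2$.

Here $G_k={\rm diag}(\theta_r)\xi_k$, $F_1={\rm diag}(z_{11},sz_{11})$, $F_2={\rm diag}(b_r)$ and $D=\Gamma_2={\rm diag}(\theta_rb_r)$.

Suppose that $s>0$. Then the cell is informative, $M_1=0$ and $M_2=M_3=D(e_2-e_1)$. The coordinates of $M_3$ are independent, with variances $2z_{21}/z_{11}$ and $2z_{21}/(sz_{11})$. Let $x_r=b_r(Au+M_3)_r$. Then
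\[
E(\Delta\cdot u)=E\big[\wtd y_1x_1+\wtd y_2x_2+(\Delta_{12}-\wtd y_2)u_{12}+(\Delta_{22}-\Delta_{21})u_{22}\big].
\]
The difference $Y=x_1-x_2$ is unaffected by group 2. It is normal, its mean can be chosen freely through $u_{11}$, and its variance is
\[
\sigma^2=\frac{2z_{21}}{z_{11}}\Big(b_1^2+\frac{b_2^2}{s}\Big).
\]
It is therefore optimal to take $u_{12}=u_{22}=0$ and $\min(x_1,x_2)=0$, and to minimize $E(\wtd y_1Y^++\wtd y_2Y^-)$ over the mean. This is the classical newsvendor problem. With $\Phi$ the standard normal distribution function, its value is
\begin{equation}\label{news}
\kappa(\theta)=|\theta_1|\,\sigma\,\Phi'\big(\Phi^{-1}(\wtd y_1/|\theta_1|)\big)>0.
\end{equation}
For $s=1/2$ and $\theta=(-1,-1.2)$, the first two terms are approximately $1.68\log N+1.26\sqrt{\log N}$.

As $s\downarrow0$, $\kappa$ grows like $s^{-1/2}$. For $s=0$ and $h=(0,1)$ we have $F_1h=0$, while $Dh=(0,\theta_2b_2)$ is not in $\cV_2={\rm span}\{(\theta_1^2,\theta_2^2)\}$. By Theorems 2 and 3, the optimal remainder then has order $(\log N)^{2/3}$ almost everywhere in $\cC$. The right sample size for job 11 depends on $\theta_2$, and in group 1 this can be learned only from the otherwise wasteful job 12.

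\medskip\noindent{\bf Example 2: A finite parameter space.} Keep these jobs, but restrict $\Theta$ to the four points $\theta=(-1,-1.2)$, $(1,-1.2)$, $(-1,1)$ and $(-100,-1)$. The first-order solution at $\theta$ has the same form, with $b_r=2/(1-\theta_r)^2$. Now $M_k=G_k$. The effect of $G_1$ on $Y$ is absorbed by $u_{11}$, so (\ref{news}) holds with $\sigma^2=2z_{21}(b_1+b_2)$ for all $0\le s\le1/2$.

\section{Proof of second-order efficiency}

We prove Theorem 3. Since $U(\theta)$ is a nonnegative martingale with mean one, it ever reaches $N$ with $P_\theta$-probability at most $1/N$. If it does not, the strategy never passes the first optimal group, and it can commit only to a job with $\Delta_a(\theta)\le\eta_N$. This proves (a).

\subsection{Bounds valid on the whole parameter space}

Let $\bar H$ be the sum of $H_a$ over the observed transitions. Then ${\cal L}$ is $C\bar H$-Lipschitz. Integrating over a ball of radius $1/(1+\bar H)$ around its maximizer gives
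\begin{equation}\label{mix}
\log U(\lambda)\ge\max_\Theta{\cal L}-{\cal L}(\lambda)-C\log(2+\bar H).
\end{equation}
Apply this with $\lambda=\theta$ to the observations of one job. The martingale inequality then gives
\begin{equation}\label{ville}
P_\theta\Big\{\inf_{n\le n',\ \lambda\in\Theta}S_a(n;\lambda)<-s-C\log\Big(2+\sum_{t\le n'}H_a\Big)\Big\}\le e^{-s}.
\end{equation}
Let $\Omega'_N$ be the event that $U(\theta)$ stays below $N$ and that $S_a(n;\lambda)\ge-CL$ for all $a,\lambda$ and $n\le N$. Since $E_\theta\sum_{t\le N}H_a\le CN$, its complement has probability $O(1/N)$ for suitable $C$. It thus contributes $O(1)$ to every $E_\theta T_a$.

Let $\tau_k$ be the number of rounds in group $k$. Suppose that, on $\Omega_N'$, testing in that group must end once $U(\lambda)\ge N$ for all $\lambda$ with $I_{\cA_k}(\theta,\lambda)\ge\gamma$, where $0<\gamma\le1$. After $n\ge n_1$ rounds the counts in the group lie in $[n,2n]$. Enlarging the exceptional event so that $\bar H\le CN^2$ on $\Omega_N'$, we obtain from (\ref{S}) and (\ref{mix})
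\[
\log U(\lambda)\ge nI_{\cA_k}(\theta,\lambda)-2\sum_{a\in\cA_k}\max_{i\le2n}\|W_a(i)\|-CL.
\]
By Lemma 1(a), $P_\theta(\tau_k>n,\Omega'_N)\le C(\gamma^2n)^{-3}$ for $n\ge n_1+CL/\gamma$. Hence
\begin{equation}\label{tau}
E_\theta[\tau_k^2;\Omega'_N]\le Cn_1^2\gamma^{-4}.
\end{equation}

We may always take $\gamma=c\eta_N^2$. Indeed, by A2 all of $\cU$ is then within $\rho_k$-distance $\eta_N/2$ of $\theta$. If $\cU$ contains some $\lambda_0\in\Theta_k$, then any $a\in J(\lambda_0)$ has $\Delta_a\le\eta_N$ on $\cU$. If not, either 3(a) applies, or $k=I$ and $\cU$ is empty. It follows that $b_N(q)\le Cn_1\eta_N^{-4}=\exp\{O(\log^2L)\}$ for large $N$. This bound does not depend on $j$, so $\phi^{j_N}$ is strongly good for every sequence $j_N$.

Let $\Omega_N\subset\Omega'_N$ be the event on which, in addition, for all $a,\lambda$ and $0\le n<n'\le L^7$,
\begin{equation}\label{event}
\|W_a(n')-W_a(n)\|\le L^{0.01}\sqrt{n'-n},\quad S_a(n';\lambda)\ge-L^{0.01},\quad \sum_{t\le L^7}H_a\le L^8.
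\end{equation}
By Lemma 1(a), (\ref{ville}) and a union bound, $P_\theta(\Omega_N^c)=O(L^{-p})$ for every $p$, uniformly in $\theta$. On compact subsets of a cell, Lemma 2(a) allows a constant $\gamma$ in (\ref{tau}). By the Cauchy--Schwarz inequality, $\Omega_N^c$ then contributes $O(1)$ to the regret.

From now on, fix $j$ and let $\theta=\theta_N\to\theta_0$ in a cell. We work on $\Omega_N$ with $N$ large, and evaluate unmarked quantities at $\theta$. Let $G_k^N$ and $\xi_k^N$ be $L^{-1/2}$ times the sums of $f_a-A_a$ and of $\nabla l_a$, respectively, over $t\le z_aL$ and $i(a)\le k$. By Lemma 1 they converge jointly in law, with bounded moments, to the process $(G_k,\xi_k)$ at $\theta_0$.

\subsection{The testing stage}

Let $t_a$ be the count that job $a$ has after experimentation in its group, and let $t=(t_a)_{a\in\cS}$. This vector is determined by the chains and does not depend on the testing rounds.

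\begin{lemma}
Suppose that $|t-zL|\le L^{0.7}$ and that $t_a=n_1$ for $a\in J$. Put
\[
x=\frac{At-L\one}{\sqrt L}+G_\ell^N,\qquad
Z=1+\frac{|t-zL|+\sum_{a\in\cS}\|W_a(\lfloor z_aL\rfloor)\|}{\sqrt L}.
\]
Then, on $\Omega_N$, with a nonrandom $o(1)$,
\[
\sum_a\Delta_aT_a\le\Delta\cdot t+\sqrt L\,\big(K|x^-|_1+o(1)Z\big).
\]
\end{lemma}

\noindent{\bf Proof.} Fix a small $\eta>0$. We show by induction on $k\le\ell$ that, for large $N$,
\begin{equation}\label{rounds}
\tau_k\le\frac2\alpha\sqrt L\,\Big(\sum_{r:\,d_r=k}x_r^-+C\eta Z\Big)=O(L^{0.7}),
\end{equation}
with $C$ independent of $\eta$. Testing ends once $U\ge N$ on $\Lambda_k^+$. Consider $\lambda\in\Lambda_k^+$ after $n\le L^{0.8}$ rounds.

If $k=\ell$ and $I_J(\theta,\lambda)>L^{-2}$, then (\ref{event}) shows that $S_a\ge cL^4$ for some $a\in J$, while all other $S_a$ are at least $-L^{0.01}$. So $U(\lambda)\ge N$ by (\ref{mix}).

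In the remaining cases, (\ref{LP}) and R4 give
\[
\psi(\lambda):=\sum z_aI_a(\theta,\lambda)-1\ge-C/L,
\]
where unmarked sums run over $a\in\cS$ with $i(a)\le k$. The counts of these jobs are within $CL^{0.8}$ of $z_aL$. By (\ref{mix}) and (\ref{event}),
\begin{align*}
\log U(\lambda)-L\ \ge\ &L\psi(\lambda)+\sum(t_a-z_aL)I_a(\theta,\lambda)+nI_{\cS\cap\cA_k}(\theta,\lambda)\\
&+\sum[W_a(\lfloor z_aL\rfloor;\theta)-W_a(\lfloor z_aL\rfloor;\lambda)]-L^{0.45}.
\end{align*}
Suppose that $\lambda$ is at distance at least $\eta$ from every $\lambda_r$ with $d_r=k$. Then $\psi(\lambda)\ge c(\eta)>0$ for large $N$, for otherwise a limit point would be an active point of $\Lambda_k(\theta_0)$ not listed in R2. The right side is then positive.

If instead $|\lambda-\lambda_r|<\eta$ with $d_r=k$, the right side is at least $\sqrt L(x_r-C\eta Z)+n\alpha/2$. This proves (\ref{rounds}).

A round costs at most $\sum_{a\in\cS}\Delta_a$, and the final commitment is to an optimal job. Sum (\ref{rounds}) over $k$ and let $\eta\downarrow0$. $\Box$

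\subsection{Informative cells}

Suppose that an estimate $\vartheta=\theta+\delta$ satisfies $\sum_aS_a(n_a;\vartheta)\le L^{0.02}$, with all $n_a\le L^7$. Every MLE above does so for its own sample sizes. By (\ref{event}), each term is at most $CL^{0.02}$, so
\begin{equation}\label{est}
I_a(\theta,\vartheta)\le C\big(L^{0.02}/n_a+L^{0.01}|\delta|/\sqrt{n_a}\big).
\end{equation}
Summing over $\cA_1$ and using A2 gives $|\delta|\le CL^{-0.19}$. Thus all the estimates lie in the cell of $\theta$, and at an isolated point they equal $\theta$. Moreover,
\begin{equation}\label{pilot}
m_a=z_aL-z_aL^{0.9}+O(L^{0.81})\quad\mbox{if }z_a>0.
\end{equation}

Let the cell be informative, so that $m_a\le n_0$ if $z_a=0$. Define $e_k^N$ and $M_k^N$ from $G^N,\xi^N$ as in (\ref{M}). We claim that
\begin{equation}\label{claim}
\sqrt L(\wht\theta_k-\theta)=e_k^N+o(1),\qquad \wht M_k=M_k^N+o(1),
\end{equation}
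uniformly on $\Omega_N$. Replacing $m_a$ by $\lfloor z_aL\rfloor$ changes $W_a$ by $O(L^{0.46})$ in norm. This proves the claim at an isolated point.

In an open cell, $I_a(\theta,\theta+\delta)=\frac12\delta^\top\cI_a\delta+O(|\delta|^3)$. Sum (\ref{est}) over the jobs of $\cA_1$ with $z_a>0$. Since $F_1$ is nonsingular, both $\wht\theta_k$ and $\vartheta_k$, $k\ge1$, are within $CL^{-0.49}$ of $\theta$. The likelihood equation becomes
\[
0=\sqrt L\,\xi_k^N-LF_k(\wht\theta_k-\theta)+O(L^{0.46}),
\]
which is the first part of (\ref{claim}).

For the second part, center $f_a(\vartheta_k)$ at its mean under $\theta$ and apply Lemma 1(b). The first term of $\wht M_k$ is then $G_k^N-\Gamma_k\sqrt L(\vartheta_k-\theta)+o(1)$. Since $A(\vartheta_k)z(\vartheta_k)=\one$, the second term is $D\sqrt L(\vartheta_k-\wht\theta_1)+o(1)$. Therefore
\[
\wht M_k=G_k^N+(D-\Gamma_k)\sqrt L(\vartheta_k-\theta)-De_1^N+o(1).
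\]
This settles $k<\ell$.

For $k=\ell$ we must show that the middle term is $o(1)$. Rows with $d_r<\ell$ vanish by Lemma 2(b). For the other rows, put $\delta=\vartheta_\ell-\theta$. By (\ref{est}), $I_J(\theta,\theta+\delta)\le CL^{-2.9}$. The quadratic expansion of $I_J$ then gives $I_J(\theta,\theta\pm\delta)\le CL^{-1.47}$. The locally uniform bound (\ref{envelope}) of the Appendix yields $|(D-\Gamma_\ell)\delta|\le CL^{-0.73}$, as required.

By (\ref{pilot}) and (\ref{claim}), the target in 2(c) exceeds $m_a$ when $z_a>0$. When $z_a=0$, $t_a$ differs from the target by at most $n_0+1$. Writing $u=u^{(j)}(M^N;\theta_0)$, we get
\[
\frac{t-zL}{\sqrt L}=\dot ze_1^N+u+o(1),\qquad x=Au+M_\ell^N+o(1).
\]
The variable $Z$ has bounded mean on $\Omega_N$, and $Ee_1^N\to0$. Lemma 4, convergence in law with bounded moments, and (\ref{near}) give
\begin{equation}\label{ub1}
\limsup_N\wtd R_N(\theta_N)/\sqrt L\le\kappa_j(\theta_0)+1/j.
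\end{equation}

\subsection{Extension to other cells}

The estimate $\vartheta_0$ uses the same number $n$ of observations from each job of $\cA_1$. By A2 and (\ref{S}),
\[
0\ge\sum_{a\in\cA_1}S_a(n;\vartheta_0)\ge cn|\vartheta_0-\theta|^2-C|\vartheta_0-\theta|\sum_{a\in\cA_1}\|W_a(n)\|.
\]
Hence $E|\vartheta_0-\theta|\le Cn^{-1/2}$, and $|\vartheta_0-\theta|\le L^{-0.32}$ on $\Omega_N$.

Under step 2$'$, $|t-zL|\le C(L|\vartheta_0-\theta|+L^{2/3})$. Lemma 4 gives $\wtd R_N\le O(L^{2/3})$, and this bound does not involve $j$.

Under step 2$''$, the true $\theta$ is a candidate for $\vartheta_k$, by (\ref{event}). So $|\vartheta_k-\theta|\le2|\vartheta_0-\theta|$. By (\ref{est}) and (\ref{pilot}), $I_a(\theta,\vartheta_k)\le CL^{-0.81}$ when $z_a>0$ and $i(a)\le k$. Since $F_k$ has constant rank,
\[
{\rm dist}(\vartheta_k-\theta,\ker F_k)\le CL^{-0.4}.
\]
The kernels decrease with $k$. By (\ref{corr}), the right side of (\ref{LS}) is therefore within $CL^{0.6}$ of $\cV_k$. As $\dim\cV_k$ is constant, the least squares solution operator is locally Lipschitz in the parameter. It follows that $|w^\ell-zL|\le CL|\vartheta_0-\theta|$ and
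\[
A(w^k-w^{k-1})=-LD(\vartheta_k-\vartheta_{k-1})+O(L^{0.6}).
\]
Also $Aw^1-L\one=-LD(\vartheta_1-\theta)+O(L^{0.6})$. Adding these relations gives
\[
Aw^\ell-L\one=-LD(\vartheta_\ell-\theta)+O(L^{0.6})=O(L^{0.6}).
\]
The last step holds because $F_\ell h=0$ implies $\Gamma_\ell h=0$, and hence $Dh=0$ by Lemma 2(b).

The vector $w^\ell$ is supported where $z_a>0$. So a dual solution gives $\Delta\cdot w^\ell=y\cdot Aw^\ell=z^*L+O(L^{0.6})$. Moreover, $0\le t_a-w_a^\ell\le L^{2/3}/j+1$. In Lemma 4 we thus have $\sqrt L|x^-|_1=O(L^{0.6})$ and $\sqrt L\,E[Z;\Omega_N]=O(L^{2/3})$. Consequently
\begin{equation}\label{ub2}
\limsup_N\wtd R_N(\theta_N)/L^{2/3}\le j^{-1}\sum_a\Delta_a(\theta_0).
\end{equation}

Finally, let ${\cal K}_j$ be compact sets increasing to the union of the cells. The bounds (\ref{ub1}) and (\ref{ub2}) hold along every convergent sequence, and their right sides are continuous. So there are $N_j\uparrow\infty$ such that, for $N\ge N_j$, the strategy $\phi^j$ satisfies the applicable bound on ${\cal K}_j$ with additional error at most $1/j$. Taking $j_N=j$ for $N_j\le N<N_{j+1}$ proves (b) and (c). $\Box$

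\section{Appendix}
\subsection{Proof of Lemma 1}

Drop the subscript $a$, and let $P$ be the transition operator under $\theta$. The function $\bar f(x)=E_\theta[f\mid X_0=x]$ is bounded by $C_pV^{1/p}$ for every $p$. H\"older's inequality for the measure $|P^n(x,\cdot)-\pi_\theta|$, together with A3, gives
\begin{equation}\label{decay}
|P^n\bar f-\pi_\theta f|\le C_pe^{-cn/p}V^{1/p}.
\end{equation}
So $g=\sum_{n\ge0}(P^n\bar f-\pi_\theta f)$ is bounded by $C_pV^{1/p}$. Since $PV\le CV$, the function
\[
f^\sharp(x,y)=f(x,y)-\pi_\theta f+g(y)-g(x)
\]
is moderate. It is a martingale difference under $\theta$. By A3, $\sup_{t,\theta}E_\theta V(X_t)<\infty$.

Apply Burkholder's inequality to the sums of $f^\sharp$, and use $E\max_{n\le m}|g(X_{j+n})|^p\le C_pm$. This gives the bound in (a) for the centered sums of $f$. Apply that bound to the derivatives of $l(\lambda)$ up to order three, and integrate over $\lambda\in O$. For $p>d$, the interior Sobolev embedding of $W^{3,p}$ in $C^2$ gives (a). Smaller $p$ follow from Jensen's inequality.

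For (b), let $\theta'=\theta+\delta$. Then
\[
\pi_{\theta'}f-\pi_\theta f=\pi_{\theta'}f^\sharp=\iint f^\sharp(x,y)\,[p(x,y;\theta')-p(x,y;\theta)]\,\pi(x;\theta')\,dy\,dx.
\]
The difference of the densities is at most $CH|\delta|$ times their sum, which gives the Lipschitz property. Thus the stationary law of any finite segment is continuous in total variation. By the moment bounds, each autocovariance is continuous in $\theta$. Their series converges uniformly by (\ref{decay}), so $\cov$ is continuous.

At an interior point, $\lambda\mapsto E_\theta[l(\lambda)\mid X_0=x]$ is maximal at $\theta$, so the score is a martingale difference. The difference of the densities equals $p(x,y;\theta)\nabla l(\theta)\cdot\delta$, up to $CH^2|\delta|^2$ times their sum. Insert this in the last display, and use the Lipschitz property to replace $\pi(x;\theta')$ by $\pi(x;\theta)$. This gives the expansion. Applying it to $f=\nabla l(\theta)$ and using $\pi_{\theta'}\nabla l(\theta')=0$ gives the information identity.

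For (c), the conditional variance of $f^\sharp$ is moderate. By the maximal inequality just proved and by (b), its average along the chain tends in probability to $\cov(f,f)$. Lyapunov's condition holds, so the martingale central limit theorem applies. $\Box$

\subsection{Proofs of Lemma 2 and Proposition 1}

(a) For $k<\ell$, A2 gives $I_{\cA_k}(\theta,\cdot)\ge c\min_{a\in\cA_k}\Delta_a(\theta)^2$ on $\Theta_k$, and hence on its closure. Suppose that $I_{\cA_\ell}(\theta,\lambda)=0$ for some $\lambda\in\Lambda_\ell^+$. Then $\lambda$ is in the closure of $B(\theta)$, so some job of $\cA_\ell\setminus J$ is optimal at $\lambda$. But the means in $\cA_\ell$ are the same as at $\theta$, a contradiction. Compactness gives the uniform bound.

Suppose that $z'\ge0$ satisfies $Az'\ge\one$ and $\Delta\cdot z'<z^*$. After scaling $z'$ up slightly, it satisfies (\ref{LP}) in a neighborhood of each active point. Outside these neighborhoods, $z$ satisfies (\ref{LP}) with a uniform margin. So $z+\epsilon(z'-z)$ is feasible for small $\epsilon>0$, contradicting optimality. Finite linear programming duality now gives $y$.

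(b) Differentiating $A(\vartheta)z(\vartheta)=\one$ shows that $D$ is the derivative of $\vartheta\mapsto A(\vartheta)z(\theta)$ at $\theta$. By Lemma 1(b), row $r$ of $D-\Gamma_\ell$ is the gradient at $\theta$ of the $C^2$ function
\[
\psi_r(\vartheta)=\sum_{a\in\cS,\ i(a)\le d_r}z_a(\theta)I_a(\theta,\lambda_r(\vartheta)).
\]
Here $\psi_r(\theta)=1$. If $d_r<\ell$, then $\psi_r\ge1$, so the gradient vanishes. If $d_r=\ell$, then $I_J(\theta,\lambda_r(\vartheta))=I_J(\theta,\vartheta)$, and R4 gives $\psi_r(\vartheta)\ge1-CI_J(\theta,\vartheta)^{1/2}$. Taking $\vartheta=\theta\pm\delta$ yields, for small $\delta$ and locally uniformly in $\theta$,
\begin{equation}\label{envelope}
|(D-\Gamma_\ell)\delta|\le C\Big(\max_\pm I_J(\theta,\theta\pm\delta)^{1/2}+|\delta|^2\Big).
\end{equation}
On the kernel of $\sum_{a\in J}\cI_a$ the right side is $o(|\delta|)$. This proves (b).

(c) For $k\ge2$, the increment $M_k-M_{k-1}$ is a linear function of $e_{k-1}$, $G_k-G_{k-1}$ and $\xi_k-\xi_{k-1}$. In an open cell, for $1\le i<k$,
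\[
{\rm Cov}(M_i,e_{k-1})=[\Gamma_i+(D-\Gamma_i)-D]F_{k-1}^{-1}=0.
\]
So the increments are independent. This is also clear at an isolated point.

Since $y_rA_{ra}\le\Delta_a$, we have $y_r\le K$. By backward induction, the functions in (\ref{DP}) are at least $-y\cdot x$. They are therefore finite and $K$-Lipschitz, and $EQ_1(M_1)\ge0$. The vector $\dot zh$ vanishes where $z_a=0$. Adding it to the decisions at all stages gives the formula for $Q_1(x+Dh)$.

Successive conditioning gives $\Psi(u;\theta)\ge EQ_1(M_1)$ for every rule. Conversely, $Q_k$ is the decreasing limit of the minima over finite sets of $v$ containing zero. By dominated convergence we can choose, stage by stage, a finitely valued rule whose cost is arbitrarily close to $EQ_1(M_1)$. So $\inf\Psi=EQ_1(M_1)$.

Clearly $\inf\Psi\le\kappa$. By (b), coordinate $r$ of $M_k$ is constant for $k\ge d_r$. For any rule, the deficit $(Au+M_\ell)_r^-$ is therefore a function of $M_1,\dots,M_{d_r}$. For each $r$, add this deficit divided by $\alpha$ to every $u_a$ with $a\in\cS\cap\cA_{d_r}$. The resulting rule is feasible in (\ref{kappa}) and costs at most $\Psi(u;\theta)$. Hence $\kappa=\inf\Psi$. $\Box$

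\medskip\noindent{\bf Proof of Proposition 1.} If each increment lies in $\cV_k$, cancel it by a linear adjustment of the jobs with $z_a>0$ and $i(a)\ge k$. This gives a feasible rule with mean cost zero.

Conversely, every feasible rule satisfies
\[
E(\Delta\cdot u)=E\Big[\sum_a(\Delta_a-y\cdot A_a)u_a+y\cdot(Au+M_\ell)\Big].
\]
If $\kappa=0$, strictness gives rules along which $Au+M_\ell$, and each $u_a$ with $z_a=0$, tend to zero in $L^1$. For $w\perp\cV_k$, the variable $w\cdot M_\ell$ is then an $L^1$ limit of functions of $M_1,\dots,M_{k-1}$. Independence of the increments forces $w\cdot(M_k-M_{k-1})=0$. $\Box$

\subsection{Proof of Lemma 3}

(a) Choose $\lambda'$ by R3 with $t=L^{-3}$, and put $b=b_N(3q+1)$. If $k<\ell$, let ${\cal B}$ be the event that at least $N/2$ steps are spent after group $k$. If $k=\ell$, let it be the event that at least $N/2$ steps are spent on $J$. Markov's inequality gives $P_\theta({\cal B}^c)\le2b/N$ and $P_{\lambda'}({\cal B})\le2b/N$.

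The event ${\cal B}$ is determined by the seed and the observations made in groups $1,\dots,k$. Their log likelihood ratio is $\sum_{a\in\cS,\,i(a)\le k}S_a(T_a;\lambda')+O(1)$. Indeed, the initial density ratios are bounded, and the jobs of $J$ contribute zero when $k=\ell$. By change of measure,
\[
P_\theta\Big({\cal B},\ \sum S_a(T_a;\lambda')<L-\log b-L^{1/4}\Big)\le Ce^{-L^{1/4}}.
\]
When $|T|_1\le L^2$, replacing $\lambda'$ by $\lambda$ changes the sum by at most $CL^{-3}\sum_a\sum_{t\le L^2}H_a$. This exceeds one with probability $O(L^{-p})$. Take $\beta_N=\log b+L^{1/4}+1$.

(b) The gaps of the jobs in $\cS$ are bounded below, so $T/L$ is tight. Each $\lambda\in\Lambda_k(\theta_0)$ is a limit of points of $\Lambda_k(\theta_N)$. By (a), (\ref{S}) and Lemma 1(a), any limit in law of $T/L$ satisfies (\ref{LP}) at $(\theta_0,\lambda)$ almost surely. Using countable dense sets of $\lambda$, the limit is almost surely feasible. By Fatou's lemma its mean cost is at most $z^*(\theta_0)$. By uniqueness it equals $z(\theta_0)$. $\Box$

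\subsection{Proof of Theorem 1}

Suppose that $\sup_\Xi\wtd R_N/\sqrt L\le b<\infty$ along a subsequence, to which we restrict attention. We must show that $b\ge\kappa(\theta_0)$. Unmarked quantities are now evaluated at $\theta_0$.

Let $\theta=\theta_0+h/\sqrt L$, where $h$ is uniform on the ball of radius $R$, or $h=0$ in the isolated case. Probabilities and expectations include this prior. Then $P(\theta\in\Xi)\to1$. Lemma 3(b), applied along sequences in $\Xi$, gives $\epsilon_N\to0$ such that $P(|T/L-z|>\epsilon_N)\to0$. Put
\[
u=\frac{T-zL}{\sqrt L},\qquad
\cE_N=\frac{\Delta(\theta)\cdot T-z^*(\theta)L}{\sqrt L}=\Delta\cdot u-\Delta\cdot\dot zh+o_P(1).
\]
By assumption, $E[\cE_N;\theta\in\Xi]\le b+o(1)$.

\medskip{\it Step 1: the negative part of $\cE_N$ is bounded in $L^2$.} We always have $\cE_N\ge-C\sqrt L$, and $\cE_N\ge0$ if $|T|_1>C_0L$ for a suitable $C_0$. Duality at $\theta$ gives $\sqrt L\,\cE_N\ge y(\theta)\cdot[A(\theta)T-L\one]$, where $y(\theta)\cdot\one=z^*(\theta)$ is bounded. If $|T|_1\le C_0L$, then Lemma 3(a) at the points $\lambda_r(\theta)$ bounds this below by
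\[
-C\beta_N-C\sum_a\max_{n\le C_0L}\|W_a(n)\|,
\]
outside an event of probability $O(L^{-p})$. Lemma 1(a) completes the step.

\medskip{\it Step 2: reduction to fixed samples.} Let $n_a=\lceil(z_a+\epsilon_N)L\rceil$. Let $\cG_k$ be generated by the seed and by $X_{a0},\dots,X_{an_a}$ for $i(a)\le k$. Define
\begin{align*}
G_k^N&=L^{-1/2}\sum_{i(a)\le k}\ \sum_{t\le n_a}(f_a-A_a)-\Gamma_kh,\\
\xi_k^N&=L^{-1/2}\sum_{i(a)\le k}\ \sum_{t\le n_a}\nabla l_a(\theta_0)-F_kh,
\end{align*}
and form $e_k^N$ and $M_k^N$ as in (\ref{M}). The scores are not needed in the isolated case. Given $h$, the increments of $(G^N,\xi^N)$ are independent. By Lemma 1, they converge in law to those of $(G,\xi)$, with all moments, uniformly in $|h|\le R$.

Put $Y_k=M_k^N+D(h+e_1^N)$. For $k<\ell$,
\[
Y_k=(G_k^N+\Gamma_kh)+(D-\Gamma_k)(e_k^N+h)
\]
is $\cG_k$-measurable. Also $Y_\ell=G_\ell^N+Dh$.

With probability tending to one, $|T_a-n_a|\le2\epsilon_NL+1$ for all $a\in\cS$. Lemma 1 therefore gives
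\[
\sum_{a\in\cS}\sum_{t\le T_a}f_a(\theta)=A(\theta)T+\sqrt L\,G_\ell^N+o_P(\sqrt L).
\]
Since $A(\cdot)$ is Lipschitz,
\[
A(\theta)T-L\one=A(\theta)[T-z(\theta)L]=\sqrt L(Au+Dh)+o_P(\sqrt L).
\]
Lemma 3(a) now yields
\begin{equation}\label{feas}
\bar Q_\ell(Au+Y_\ell)=o_P(1).
\end{equation}

For $i(a)<\ell$, redefine $u_a$ to be zero if $T_{a'}>n_{a'}$ for some job $a'$ with $i(a')\le i(a)$. This changes $u$ only on an event of vanishing probability. By the precedence constraint, the new $u_a$ is $\cG_{i(a)}$-measurable. Hence, for $k\ge2$,
\[
x_k=Y_{k-1}+\sum_{i(a)<k}A_au_a
\]
is $\cG_{k-1}$-measurable.

\medskip{\it Step 3: a pathwise inequality.} We have $u_a\ge0$ when $z_a=0$. Use the group $k$ part of $u$ as $v$ in (\ref{DP}), and add the resulting inequalities. This gives
\[
\Delta\cdot u+\bar Q_\ell(Au+Y_\ell)\ge Q_1(Y_1)+\sum_{k=2}^\ell\chi_k,
\]
where $\chi_k=Q_k(x_k+M_k^N-M_{k-1}^N)-\bar Q_{k-1}(x_k)$. By (\ref{feas}) and Lemma 2(c),
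\[
\cE_N\ge Q_1(M_1^N)+\Delta\cdot\dot ze_1^N+\sum_{k=2}^\ell\chi_k-o_P(1).
\]
Whatever the size of $x_k$, we have $|\chi_k|\le C(1+|M_k^N-M_{k-1}^N|)$. So the explicit terms on the right are bounded in $L^2$. With Step 1, this allows us to take expectations on $\{\theta\in\Xi\}$ and obtain
\begin{equation}\label{last}
b\ge\kappa(\theta_0)-\sum_{k=2}^\ell\limsup_N|E\chi_k|.
\end{equation}

\medskip{\it Step 4: the terms $E\chi_k$.} The functions $v\mapsto Q_k(x+v)-\bar Q_{k-1}(x)$ are Lipschitz and of linear growth, uniformly in $x$. They have mean zero under the law of $M_k-M_{k-1}$. In the isolated case, $M_k^N-M_{k-1}^N$ is independent of $\cG_{k-1}$ and converges to this law in Wasserstein distance. So $E\chi_k\to0$.

In the open case, consider the log likelihood ratio of the data in $\cG_{k-1}$, at $\theta_0+h'/\sqrt L$ against $\theta_0$. By Taylor's formula, A4 and Lemma 1, it equals
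\[
h'^\top F_{k-1}\bar e-\tfrac12h'^\top F_{k-1}h'+o_P(1)
\]
uniformly in $|h'|\le R$. Here $\bar e=h+e_{k-1}^N$ is $\cG_{k-1}$-measurable. So the posterior law of $h$ is within $o_P(1)$, in total variation, of $N(\bar e,F_{k-1}^{-1})$ conditioned on the ball.

The limit law of $\bar e-h$ does not depend on $R$. Also, $h$ is farther than $\sqrt R$ from the boundary with probability tending to one as $R\to\infty$. Thus the conditioning is negligible when $N\to\infty$ and then $R\to\infty$. In this iterated limit, the conditional law of $e_{k-1}^N=\bar e-h$ given $\cG_{k-1}$ tends to $N(0,F_{k-1}^{-1})$ in mean total variation.

Given $h$ and $\cG_{k-1}$, the $k$th increment of $(G^N,\xi^N)$ converges to that of $(G,\xi)$, uniformly in $h$. Now $M_k^N-M_{k-1}^N$ is a fixed linear function of this increment and $e_{k-1}^N$. Its conditional law given $\cG_{k-1}$ therefore tends to the law of $M_k-M_{k-1}$ in the same iterated limit. Its limiting second moments do not depend on $R$. Hence $\lim_R\limsup_N|E\chi_k|=0$, and (\ref{last}) proves (\ref{lb}).

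\medskip Suppose that the last assertion of the theorem fails. Then for some rational $b$ and some $N_0$, the set
\[
\Xi=\{\theta\in\cC:\ \kappa(\theta)>b,\ \wtd R_N(\theta)\le b\sqrt L\mbox{ for all }N\ge N_0\}
\]
has positive measure. This contradicts (\ref{lb}) at a density point belonging to $\Xi$. $\Box$

\subsection{Proof of Theorem 2}

Suppose the conclusion is false. By Egorov's theorem, there is a set $\Xi$ of positive measure on which (\ref{corr}) fails and $\wtd R_N\le o(L^{2/3})$ uniformly. Let $\theta_0\in\Xi$ be a density point, and evaluate unmarked quantities there. Choose $k<\ell$, $h\in\ker F_k$ and $w\perp\cV_{k+1}$ with $w\cdot Dh=1$. By density, for large $N$ there are $\theta_N,\theta'_N\in\Xi$ with
\[
|\theta_N-\theta_0|\le L^{-1/3},\qquad \theta'_N=\theta_N+hL^{-1/3}.
\]

Let $\vartheta$ denote either sequence. By Lemma 3(a) and (\ref{event}), on $\{|T|_1\le L^2\}$ the negative part of $A(\vartheta)T-L\one$ has norm at most $C\beta_N+CL^{0.01}|T|_1^{1/2}$, outside an event of probability $O(L^{-p})$. Its norm is always at most $CL$, and $E_\vartheta|T|_1=O(L)$. So its mean norm is $O(L^{0.51})$.

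Now use the following identity, with all coefficients evaluated at $\vartheta$:
\[
\Delta\cdot T-z^*L=\sum_a(\Delta_a-y\cdot A_a)T_a+y\cdot(AT-L\one).
\]
Strictness gives
\[
E_\vartheta T_a=o(L^{2/3})\ \mbox{ if }z_a=0,\qquad E_\vartheta|A(\vartheta)T-L\one|=o(L^{2/3}).
\]
By Lemma 3(b), $T-z(\vartheta)L=o_P(L)$. Since $A(\vartheta)-A=O(L^{-1/3})$, we get $A[T-z(\vartheta)L]=o_P(L^{2/3})$. Take the inner product with $w$. Under $P_\vartheta$,
\begin{equation}\label{sep}
\sum_{i(a)\le k}(w\cdot A_a)T_a=L\,w\cdot Az(\vartheta)+o_P(L^{2/3}).
\end{equation}
The centers for $\theta_N$ and $\theta'_N$ differ in absolute value by $(1+o(1))L^{2/3}$. So the left side of (\ref{sep}) separates the two parameters with error probabilities tending to zero.

We show that this is impossible. For $i(a)\le k$, take $n_a=\lceil2z_aL\rceil$ if $z_a>0$, and a suitable $n_a=o(L^{2/3})$ otherwise. Then $T_a\le n_a$ for all these jobs, with probability tending to one under both parameters. On that event, the left side of (\ref{sep}) is a function of the seed and these initial segments of the chains.

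For every job, $|l_a(\theta'_N)-l_a(\theta_N)|\le CH_aL^{-1/3}$. If $z_a>0$ and $i(a)\le k$, then $h\cdot\nabla l_a(\theta_0)=0$ almost everywhere, so the bound improves to $CH_aL^{-2/3}$. For densities $p,p'$, the Kullback--Leibler number is at most $\int(p+p')\log^2(p/p')$. The transitions in the segments therefore carry total information at most
\[
O(L)\,L^{-4/3}+o(L^{2/3})\,L^{-2/3}\to0.
\]
The initial laws approach each other in total variation, by A4 and Scheff\'e's lemma. By Pinsker's inequality, so do the two laws of the segments. This contradicts (\ref{sep}). $\Box$

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Agrawal, R., Teneketzis, D. and Anantharam, V. (1989). Asymptotically efficient adaptive allocation schemes for controlled Markov chains: finite parameter space. {\it IEEE Trans. Automat. Control} {\bf34}, 1249--1259.
\item {\it Beyond KL Divergence in Sequential Experiment Design} (2026). Preprint, arXiv:2612.34882.
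\item Chan, H. P., Fuh, C.-D. and Hu, I. (2006). Multi-armed bandit problem with precedence relations. {\it IMS Lecture Notes Monogr. Ser.} {\bf52}, 223--235.
\item Chan, H. P., Fuh, C.-D. and Hu, I. (2007). Optimal strategies for a class of sequential control problems with precedence relations. {\it Ann. Statist.} {\bf35}, 1722--1748.
\item Dantzig, G. B. (1955). Linear programming under uncertainty. {\it Management Sci.} {\bf1}, 197--206.
\item Dragalin, V. P., Tartakovsky, A. G. and Veeravalli, V. V. (2000). Multihypothesis sequential probability ratio tests II: accurate asymptotic expansions for the expected sample size. {\it IEEE Trans. Inform. Theory} {\bf46}, 1366--1383.
\item Fuh, C.-D. and Hu, I. (2000). Asymptotically efficient strategies for a stochastic scheduling problem with order constraints. {\it Ann. Statist.} {\bf28}, 1670--1695.
\item Garivier, A., M\'enard, P. and Stoltz, G. (2019). Explore first, exploit next: the true shape of regret in bandit problems. {\it Math. Oper. Res.} {\bf44}, 377--399.
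\item Graves, T. L. and Lai, T. L. (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. {\it SIAM J. Control Optim.} {\bf35}, 715--743.
\item H\'ajek, J. (1972). Local asymptotic minimax and admissibility in estimation. {\it Proc. Sixth Berkeley Symp. Math. Statist. Probab.} {\bf1}, 175--194.
\item Honda, J. and Takemura, A. (2015). Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. {\it J. Mach. Learn. Res.} {\bf16}, 3721--3756.
\item Hu, I. and Wei, C. Z. (1989). Irreversible adaptive allocation rules. {\it Ann. Statist.} {\bf17}, 801--823.
\item Keener, R. (1984). Second order efficiency in the sequential design of experiments. {\it Ann. Statist.} {\bf12}, 510--532.
\item Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. {\it Adv. in Appl. Math.} {\bf6}, 4--22.
\item Lalley, S. P. and Lorden, G. (1986). A control problem arising in the sequential design of experiments. {\it Ann. Probab.} {\bf14}, 136--172.
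\item Liu, J. and Song, Y. (2026). Sequential multiple testing: a second-order asymptotic analysis. Preprint, arXiv:2603.04685.
\item Wagenmaker, A. and Foster, D. J. (2023). Instance-optimality in interactive decision making: toward a non-asymptotic theory. arXiv:2304.12466.
\end{list}

\end{document}
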